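# Second-Order Optimality in Parallel Job Scheduling: Many Cores, Poisson Arrivals, General Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A machine must divide $n$ cores among malleable jobs with concave speedup curves. Equal division (EQUI) is known to be optimal when there is one curve and job sizes are unknown and exponential. For several general curves and general sizes, the optimal mean number of jobs in the system was known only up to an error of $o(n)$. We determine it up to $o(1)$.

We assume Poisson arrivals, finitely many curves, and a fixed load satisfying a nondegeneracy condition. For Amdahl curves this condition excludes only finitely many loads. Sizes need only a finite mean, and they may be known, unknown, or estimated on arrival. As $n\to\infty$, the optimum equals $n\bar\nu+C^*+o(1)$, where $\bar\nu$ is the known mean-field value and $C^*$ is obtained by inverting an explicit linear operator. We construct a policy that attains this value. For a single curve, we also prove a converse to the optimality of EQUI: it attains $C^*$ if and only if sizes are exponential and independent of the information given on arrival.

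## 1 Introduction

### Who Should Give Up Cores?

A malleable job can change its number of cores as it runs. Each added core helps less than the last, so a scheduler that wants low mean response time must ration them. On a large machine, a small convex program settles the average ration for each kind of job.

The population of jobs fluctuates, however, so the rations rarely add up to the size of the machine. When they exceed it, some jobs must slow down. Those jobs then stay longer and add to later congestion. The best job to slow down therefore depends on its speedup curve, on when it is likely to finish, and on how crowded the machine is likely to be at that time. We study this decision in the many-core limit.

### Prior Work

Berg, Dorsman and Harchol-Balter [2, Theorem 2.3] proved that EQUI, analyzed earlier by Edmonds [8], is optimal for one speedup curve and unknown exponential sizes. They treated two curves numerically and left general sizes open. Later optimality results cover jobs that are all present at time zero [5], and curves that are linear up to a cap [3, 4].

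The closest work is that of Li, Harchol-Balter and Berg [13]. Building on a relaxation solved in [12], they find mean-field optimal policies for several curves and general sizes with a finite third moment. Their guarantee leaves a gap of $o(n)$ jobs. Their policy for general sizes, FW-CAM, idles more than $n^{3/4}$ cores on average, which in our setting costs at least that order of extra jobs (Lemma 2.1). They allow renewal arrivals and class weights, which we do not treat.

Corrections to fluid limits have been studied for fixed policies [9], many-server queues [1], and weakly coupled decision processes [10, 15]. The last two papers obtain total gaps of order one, up to logarithms. Our jobs have a continuum of states, and we need the total gap to vanish.

Several of our tools are borrowed. Pricing a shared resource follows Whittle [14], history-dependent prices appear in [7], and giving the controller extra information follows [6]. Correcting a fluid policy within a window of width $\log n/\sqrt n$, with a fallback outside it, also appears in [15].

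### Our Model

Jobs arrive to an initially empty $n$-core machine as a Poisson process of rate $\Lambda=\lambda n$. Each carries an independent copy of a pair $(Y,X)$. The *size* $X>0$ has finite mean. The *label* $Y$ lies in a standard Borel space, is revealed on arrival, and determines the job's class $i\in\{1,\dots,m\}$. The label may be just the class, or it may include the size or an estimate of it.

A class $i$ job on $k\ge0$ cores is served at rate $s_i(k)$. As in [2], cores are divisible, $s_i$ is nondecreasing and concave, and $s_i(k)=k$ for $k\le1$. Let $\rho_i=\lambda\mathbb E[X;\text{class }i]>0$ and $\rho=\sum_i\rho_i<1$.

After each arrival or completion, a *policy* chooses a measurable schedule of allocations totaling at most $n$, and follows it until the next such event. It may use everything observed so far and an independent random seed.

Suppose there is a price $\theta>0$, and widths $k_i$ minimizing $(1+\theta k)/s_i(k)$, such that
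$$\sum_i k_i\nu_i=1,\qquad\text{where }\nu_i=\rho_i/s_i(k_i).\tag{1}$$
These are the optimality conditions for the relaxation in [12], and they force $k_i\ge1$. Define
$$\bar\nu=\sum_i\nu_i,\qquad \sigma_i(k)=\frac{s_i(k)}{s_i(k_i)},\qquad \beta_i=\frac{\theta k_i}{1+\theta k_i},$$
$$\ell_i(u)=1+\theta(k_i+u)-(1+\theta k_i)\,\sigma_i(k_i+u).$$
The *loss* $\ell_i$ is convex and nonnegative, with $\ell_i(0)=0$. Rearranging gives
$$k_i\big(\sigma_i(k_i+u)-1\big)=\beta_i\big(u-\ell_i(u)/\theta\big).\tag{2}$$

Class $i$ is *flexible* if $\ell_i(u)=u^2/(2c_i)+o(u^2)$ with $0<c_i<\infty$. It is *pinned* if $\ell_i(u)/|u|$ is bounded away from zero, and then we set $c_i=0$. The load is **regular** if (1) has a solution at which every class is flexible or pinned and at least one is flexible.

**Lemma 1.1.** *Suppose each $s_i$ is bounded and has a continuous, strictly negative second derivative on $(1,\infty)$, as Amdahl's law does. Fix the law of $(Y,X)$ and vary $\lambda$. Then all but at most $m-1$ loads $\rho\in(0,1)$ are regular.*

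*Proof.* See Appendix 7.1. ∎

#### The Problem

Let $N(t)$ be the number of jobs present. For a process $\xi$, write
$$\operatorname{Av}[\xi]=\limsup_{H\to\infty}\frac1H\int_0^H\mathbb E\,\xi(t)\,dt .$$
For a policy $P$, put $\mathbb E[N]^P=\operatorname{Av}[N]$. Following Little's law, its mean response time is $\mathbb E[T]^P=\mathbb E[N]^P/\Lambda$. The superscript OPT denotes the infimum over policies. Throughout, the load is regular and only $n$ varies.

### Contributions

#### Contribution 1: The Optimum Up to a Vanishing Number of Jobs

At every regular load, and for every law of $(Y,X)$ with finite mean size, we prove that $\mathbb E[N]^{\rm OPT}=n\bar\nu+C^*+o(1)$ (Theorem 2.2). Since $C^*>0$, this requires a stronger lower bound than the relaxation in [12, 13].

#### Contribution 2: A Policy That Attains It

The FORECAST policy adjusts the widths $k_i$ using finitely many linear statistics of the recent past. Under the same assumptions, it can be tuned to within $o(1)$ jobs of the optimum (Theorem 4.3).

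#### Contribution 3: A Converse for EQUI

With one curve and a regular load, we compute how far EQUI is from optimal in the limit. The gap is zero exactly when sizes are exponential and independent of labels (Theorem 5.1). In every other case, EQUI is suboptimal for all large $n$.

## 2 The Optimal Mean Response Time

### 2.1 Accounting for Waste

We index class parameters by jobs, labels or states when convenient. Job $j$ arrives at $a_j$ and leaves at $D_j$. Its *age* at time $t$ is $r_j=t-a_j$. On exactly $k_j$ cores it would take time $\tau_j=X_j/s_j(k_j)$ and leave at $d_j=a_j+\tau_j$. We call it *nominally present* when $a_j\le t<d_j$.

Write its actual allocation as $k_j+u_j(t)$, and abbreviate $\sigma_j=\sigma_j(k_j+u_j)$. Its *progress* is $A_j(t)=\int_{a_j}^{t\wedge D_j}\sigma_j$, and it leaves when this reaches $\tau_j$. With $U(t)$ idle cores, the *waste* is
$$W(t)=\sum_{j\text{ present}}\ell_j(u_j(t))+\theta U(t),\qquad 0\le W\le N+\theta n .$$

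**Lemma 2.1.** *Under every policy,*
$$\mathbb E\int_0^HN=n\bar\nu H+\mathbb E\int_0^HW-\mathbb E\sum_{a_j\le H}(1+\theta k_j)\big(\tau_j-A_j(H)\big).$$

*Proof.* The definition of $\ell_j$ gives $N=\sum_{j\text{ present}}(1+\theta k_j)\sigma_j-\theta n+W$. Integrate, and use $\mathbb E\sum_{a_j\le H}(1+\theta k_j)\tau_j=nH(\bar\nu+\theta)$, which follows from (1). ∎

### 2.2 The Constant $C^*$

Let $\mu$ be $\lambda$ times the law of $(Y,\tau)$. A *kernel* is a function $f(y,\tau,r)$ in $L^2(\mu\otimes dr)$ that vanishes for $r<0$. It is *observable* if, for each $(y,r)$, it takes one value on all $\tau>r$. In other words, it uses a job's duration only once the job is at least that old.

Observable kernels form a closed subspace $\mathcal H$. The orthogonal projection $\Pi$ onto $\mathcal H$ leaves $f$ unchanged where $\tau\le r$. Where $\tau>r$, it replaces $f$ by $\mathbb E[f(y,\tau,r)\mid Y=y,\tau>r]$. For $w\ge0$, define an operator on $\mathcal H$, and its adjoint, by
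$$S_wf=\Pi\big[f(y,\tau,r+w)\mathbf 1_{r\ge0}\big],\qquad S_w^*f=f(y,\tau,r-w).$$
The $S_w$ form a semigroup of contractions, and $S_wf\to0$ as $w\to\infty$.

The *state* of a job is $x=(y,r)$. Let $\nu(dy,dr)=\lambda\mathbb P(Y\in dy,\tau>r)\,dr$ for $r\ge0$. This measure gives class $i$ mass $\nu_i$. Let $R_x$ have the law of $\tau-r$ given $Y=y$ and $\tau>r$. Set
$$M_x=\mathbb E\,S_{R_x},\qquad B_x=\mathrm{Id}-\beta_xM_x,\qquad Q=\int c_xB_x^*B_x\,\nu(dx).$$
The spectrum of $Q$ lies between $\sum_ic_i\nu_i(1-\beta_i)^2>0$ and $\sum_ic_i\nu_i(1+\beta_i)^2$. With $z(y,\tau,r)=k_y\mathbf 1_{0\le r<\tau}$, define
$$C^*=\tfrac12\langle z,Q^{-1}z\rangle=\max_{f\in\mathcal H}\Big\{\langle f,z\rangle-\tfrac12\langle f,Qf\rangle\Big\}.\tag{3}$$

To interpret $B_x$, think of $f$ as describing a fluctuating price for cores. One extra unit of core time is paid for now. By (2), it brings the job's departure forward and frees about $\beta_x$ units at that later time. So $B_xf$ is the current price minus the expected refund.

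**Theorem 2.2.** *At a regular load, with $\mathbb E[X]<\infty$, as $n\to\infty$,*
$$\mathbb E[N]^{\rm OPT}=n\bar\nu+C^*+o(1),\qquad \mathbb E[T]^{\rm OPT}=\frac{\bar\nu}{\lambda}+\frac{C^*}{\lambda n}+o\Big(\frac1n\Big).$$

*Proof.* Combine Theorems 3.1 and 4.3. ∎

**Remark.** The spectral bounds give
$$\frac{\sum_ik_i^2\nu_i}{2\sum_ic_i\nu_i(1+\beta_i)^2}\le C^*\le\frac{\sum_ik_i^2\nu_i}{2\sum_ic_i\nu_i(1-\beta_i)^2}.$$
Thus the limiting value of size information is bounded in terms of the curves and class loads alone. When sizes are known, $\Pi$ is the identity and $Q$ acts only on the age variable:
$$(Q\phi)(r)=\lambda\mathbb E\big[c_Y(\tau+\beta_Y^2\min(\tau,r))\big]\phi(r)-\lambda\int_0^\infty\mathbb E\big[c_Y\beta_Y;\ \tau>|r-r'|\big]\phi(r')\,dr'.$$

### 2.3 Tools

For an integrable kernel $f$, put
$$I_t(f)=\frac1{\sqrt n}\Big(\sum_jf(Y_j,\tau_j,t-a_j)-n\int f\,d\mu\,dr\Big).$$
This process does not depend on the policy. The widths of the nominally present jobs sum to $n+\sqrt nI_t(z)$.

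By the Poisson moment formulas, $\mathbb E[I_t(f)I_t(g)]\to\langle f,g\rangle$ as $t\to\infty$. If $f$ is bounded and vanishes for $r\ge r_0$, then for $t\ge r_0$ the variable $I_t(f)$ is centered, with fourth moment bounded uniformly in $n$ and $t$.

Let $\mathcal G_t$ record the arrivals and labels up to $t$, which jobs have $d_j\le t$, and the durations of those jobs. For integrable $f\in\mathcal H$, the definitions give
$$I_{t-w}(f)=I_t(S_w^*f),\qquad \mathbb E[I_{t+w}(f)\mid\mathcal G_t]=I_t(S_wf).\tag{4}$$

Call $f\in\mathcal H$ *smooth* if it is bounded, uniformly Lipschitz in $r\in\mathbb R$, zero for large $r$, and, for some $\varepsilon>0$, constant in $\tau$ on $\tau>r-\varepsilon$. Smooth kernels are dense. Indeed, one can truncate the values and ages of any $f\in\mathcal H$ and then form $\varepsilon^{-1}\int_\varepsilon^{2\varepsilon}S_w^*f\,dw$.

We use two published results.

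* **Mecke's formula** [11, Theorem 4.1]. The expectation of a nonnegative sum over the points of a Poisson process equals the integral, against the intensity, of the expected summand with that point added to the process. Adding a job changes $I_t(f)$ by at most $\|f\|_\infty/\sqrt n$.
* **Insensitivity** [16]; see also [2, Lemma 2.1]. Suppose Poisson arrivals with i.i.d. finite-mean requirements bring work at rate $\alpha$, and $v$ jobs share a total rate $\phi(v)$ equally. If the weights $\alpha^v/(\phi(1)\cdots\phi(v))$ are summable, then the stationary number of jobs has a law proportional to them.

## 3 No Policy Beats $C^*$

**Theorem 3.1.** *At a regular load, $\liminf_n\big(\mathbb E[N]^{\rm OPT}-n\bar\nu\big)\ge C^*$.*

It suffices to consider a sequence of policies for which $\mathbb E[N]-n\bar\nu$ is bounded above. For each $n$, choose horizons $H\to\infty$ along which $\mathbb EN(H)$ stays bounded. In this section and Appendix 7.2, time averages use these horizons.

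For every $v$, the unfinished work $\sum_{a_j\le H}(\tau_j-A_j(H))$ is at most $vN(H)+\sum_{a_j\le H}\tau_j\mathbf 1_{\tau_j>v}$. Its mean is therefore $o(H)$, and Lemma 2.1 gives
$$\mathbb E[N]-n\bar\nu\ge\operatorname{Av}[W].\tag{5}$$
In particular, $\operatorname{Av}[W]=O(1)$ and $\operatorname{Av}[N]=O(n)$. For quantities attached to jobs, write
$$[\![\xi_j]\!]=\operatorname{Av}\Big[\frac1n\sum_{j:\ a_j\le t<d_j}\xi_j(t)\Big].$$

The proof relies on two lemmas. The first says that most jobs stay close to their nominal schedule. Let $V_j(t)=\int_{a_j}^{t\wedge D_j}|\sigma_j-1|$.

**Lemma 3.2.** *For each $\varepsilon>0$, $[\![\mathbf 1_{V_j(t)>\varepsilon}]\!]\to0$. Moreover, $\operatorname{Av}[\#\{j:d_j\le t<D_j\}]=o(n)$.*

*Proof.* Each $\ell_i$ is convex with a strict minimum at zero, so $|u|\le\varepsilon+C_\varepsilon\ell_i(u)$ for every $\varepsilon>0$. By (2), $|\sigma_j-1|\le|u_j|+\ell_j(u_j)/\theta$. Hence
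$$\limsup_H\frac1H\,\mathbb E\sum_{a_j\le H}V_j(H)=o(n).$$
The first claim follows from $\tau_j\mathbf 1_{V_j(H)>\varepsilon}\le vV_j(H)/\varepsilon+\tau_j\mathbf 1_{\tau_j>v}$, on letting $n\to\infty$ and then $v\to\infty$. The second follows from $(D_j\wedge H)-d_j\le V_j(H)$. ∎

Fix a smooth kernel $f$ and $K\ge1$. Let $F(t)=I_t(f)$, and let $\chi$ clip values to $[-K,K]$. A present job has *projected departure time* $\hat d_j(t)=t+\tau_j-A_j(t)$. Let $\mathcal F_t$ be generated by $\mathcal G_t$, the seed, and the policy's observations up to $t$. Put
$$\zeta_j(t)=\chi(F(t))-\beta_j\,\chi\big(F(\hat d_j(t))\big),\qquad \hat\zeta_j(t)=\mathbb E[\zeta_j(t)\mid\mathcal F_t].$$

The second lemma says that the policy cannot forecast prices appreciably better than an observer of $\mathcal G_t$. Write $x_j=(Y_j,r_j)$.

**Lemma 3.3.** *There is a constant $C_f$, independent of $K$, such that*
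$$\limsup_n\,[\![\,\mathbf 1_{t<D_j}\big(\hat\zeta_j-I_t(B_{x_j}f)\big)^2\,]\!]\le C_f/K^2 .$$

*Proof.* See Appendix 7.2. ∎

*Proof of Theorem 3.1.* Let $\pi(t)=\chi(F(t))/\sqrt n$. For large $n$ we have $|\pi|<\theta$, so
$$\theta U\ge-\pi U=\pi\cdot\Big(\sum_{j\text{ present}}(k_j+u_j)-n\Big).$$
Since $\hat d_j'=1-\sigma_j$, equation (2) yields the exact identity
$$\pi(t)(k_j+u_j)=-\frac{d}{dt}\Big(k_j\int_t^{\hat d_j(t)}\pi\Big)+\frac{u_j\zeta_j}{\sqrt n}+\frac{\beta_j\pi(\hat d_j)}{\theta}\,\ell_j(u_j).$$

Integrate this over $[a_j,D_j\wedge H]$ and sum over jobs. The derivative term contributes $k_j\int_{a_j}^{d_j\wedge H}\pi$, together with boundary terms. These are bounded by a multiple of the unfinished work plus $\sum_{a_j\le H}(d_j-H)^+$, and so have mean $o(H)$. Therefore
$$\mathbb E\int_0^HW\ge\mathbb E\int_0^H\Big\{\chi(F(t))I_t(z)+\sum_{j\text{ present}}\Big[\Big(1-\frac K{\theta\sqrt n}\Big)\ell_j(u_j)+\frac{u_j\hat\zeta_j}{\sqrt n}\Big]\Big\}dt-o(H).$$
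Here we replaced $\zeta_j$ by $\hat\zeta_j$, which is valid because $u_j$ and the set of present jobs are $\mathcal F_t$-measurable.

Since $(F-\chi(F))^2\le F^4/K^2$, the first term has long-run mean at least $\langle f,z\rangle-O(1/K)$.

For flexible and pinned classes alike, convexity gives $\inf_u\{\ell_i(u)+uw\}=-c_iw^2/2+o(w^2)$ as $w\to0$. Because $|\hat\zeta_j|\le2K$, each bracket is at least $-(c_j\hat\zeta_j^2+o(1))/(2n)$, uniformly in $j$ and $t$. By Lemma 3.2, jobs with $t\ge d_j$ contribute $o(1)$ to the sum of these bounds.

Mecke's formula gives
$$[\![\,c_jI_t(B_{x_j}f)^2\,]\!]\to\int c_x\|B_xf\|^2\,\nu(dx)=\langle f,Qf\rangle .$$
Combining this with Lemma 3.3,
$$\liminf_n\operatorname{Av}[W]\ge\langle f,z\rangle-\tfrac12\langle f,Qf\rangle-O(1/K).$$
Let $K\to\infty$, take the supremum over smooth $f$, and apply (3) and (5). ∎

## 4 FORECAST: A Second-Order Optimal Policy

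### 4.1 The Policy

The lower bound suggests giving a job in state $x$ an extra $I_t(v_x^*)/\sqrt n$ cores, where $v_x^*=-c_xB_xQ^{-1}z$. This family vanishes on pinned classes and satisfies
$$z+\int B_x^*v_x^*\,\nu(dx)=0,\qquad\int_{\rm flexible}\frac{\|v_x^*\|^2}{2c_x}\,\nu(dx)=C^*.\tag{6}$$
FORECAST implements a step-function approximation of $v^*$.

Let $\Gamma$ be the set of flexible states of age less than $r_0$. A *design* is a partition of $\Gamma$ into finitely many *bins* $\Gamma_l$, with a smooth kernel $g_l$ for each bin. Each bin is the product of a set of labels from one class and an interval of ages. We write $k_l,c_l$ for the parameters of that class. Put
$$\bar\beta=\max_i\beta_i,\qquad \kappa_\infty=\sum_{i\text{ flexible}}k_i\nu_i,\qquad\kappa=\int_\Gamma k_x\,\nu(dx).$$
We take $r_0$ large enough that every $g_l$ vanishes for $r\ge r_0$ and $\kappa\ge(1+\bar\beta)\kappa_\infty/2$. Then we choose $\gamma>0$ with
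$$\bar\beta\kappa_\infty+2\gamma<(1-\gamma)\kappa.\tag{7}$$

Let $\delta=\log n/\sqrt n$. Set $k_i^\pm=(1\pm\delta)k_i$ for flexible classes and $k_i^\pm=k_i$ for pinned classes. Define
$$\bar N_i=n\nu_i/\sigma_i(k_i^-),\qquad n_i=(1+\gamma\delta)k_i^-\bar N_i .$$
For flexible classes, (2) gives $\sigma_i(k_i^\pm)=1\pm\beta_i\delta+O(\delta^2)$. By (7), for large $n$,
$$\sum_in_i\le n\big(1+\gamma\delta-(1-\bar\beta)\kappa_\infty\delta+O(\delta^2)\big)\le n.$$

At time $t$, **FORECAST** acts as follows.

1. It estimates $I_t(g_l)$, using the true duration of each departed job and treating each present job as having $\tau_j>r_j$. It divides the estimate by $\sqrt n$ and clips it to $[-\gamma\delta,\gamma\delta]$, obtaining $b_l(t)$.
2. It proposes $k_l+b_l(t)+k_l\eta(t)$ cores for each job in bin $l$, and $k_j$ cores for every other job $j$. The scalar $\eta(t)$ is chosen to make the total equal $n$.
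3. It uses the proposal if some present job lies in $\Gamma$ and $|\eta(t)|\le(1-\gamma)\delta$. Otherwise it *falls back*: it sets $\eta(t)=0$ and gives each of the $N_i$ present class $i$ jobs $\min(k_i^-,n_i/N_i)$ cores.

Since $k_i\ge1$, a class $i$ job always holds between $\min(k_i^-,n_i/N_i)$ and $k_i^+$ cores.

### 4.2 Proving that FORECAST Attains $C^*$

Write $\|\xi\|_{\rm av}=\operatorname{Av}[\xi^2]^{1/2}$. Let $u(x,t)=b_l(t)+k_l\eta(t)$ for $x\in\Gamma_l$ and $t\ge0$, and let $u(x,t)=0$ otherwise. Let $N(\Gamma_l,t)$ count the present jobs in bin $l$, and put $Z(t)=\sum_{j\text{ present}}k_j-n$. The symbol $\mathbb E_R$ averages over $R_x$ alone.

**Lemma 4.1.** *For a fixed design, $\operatorname{Av}[N^4]=O(n^4)$, and $\operatorname{Av}[\mathbf 1_{\rm fallback}]=O(n^{-a})$ for every $a>0$.*

**Lemma 4.2.** *For a fixed design,*

* *(a) $\|\sqrt n\,b_l(t)-I_t(g_l)\|_{\rm av}=o(1)$;*
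* *(b) $\|N(\Gamma_l,t)-n\nu(\Gamma_l)\|_{\rm av}=O(n\delta)$;*
* *(c) $\big\|Z(t)-\sqrt nI_t(z)+n\int\beta_x\mathbb E_R\,u(x,t-R_x)\,\nu(dx)\big\|_{\rm av}=o(\sqrt n)$.*

*Proofs.* See Appendices 7.3 and 7.4. ∎

**Theorem 4.3.** *At a regular load, for each $\varepsilon>0$ there is a design, independent of $n$, such that*
$$\limsup_n\big(\mathbb E[N]^{\rm FORECAST}-n\bar\nu\big)\le C^*+\varepsilon .$$
*Refining the design slowly enough with $n$ therefore gives $\mathbb E[N]\le n\bar\nu+C^*+o(1)$.*

*Proof.* Fix a design. Let $v_x=g_l$ on $\Gamma_l$ and $v_x=0$ outside $\Gamma$. Put $e=z+\int B_x^*v_x\,\nu(dx)$, which is an integrable kernel.

Outside fallback, the allocations total $n$, so $Z+\sum_lN(\Gamma_l,t)(b_l+k_l\eta)=0$. Since $u=O(\delta)$, Lemma 4.1 and Lemma 4.2(b,c) imply
$$\Big\|I_t(z)+\sqrt n\int\big[u(x,t)-\beta_x\mathbb E_R\,u(x,t-R_x)\big]\nu(dx)\Big\|_{\rm av}=o(1).$$

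By Jensen's inequality, averaging a process over delays does not increase $\|\cdot\|_{\rm av}$. Bounded values at negative times do not affect the result. We may therefore replace $\sqrt n\,b_l$ by $I(g_l)$, using Lemma 4.2(a). By (4),
$$\Big\|I_t(e)+\sqrt n\Big(\kappa\eta(t)-\int_\Gamma\beta_xk_x\mathbb E_R\,\eta(t-R_x)\,\nu(dx)\Big)\Big\|_{\rm av}=o(1).$$
The integral has seminorm at most $\bar\beta\kappa\|\eta\|_{\rm av}$. Hence
$$\sqrt n\,\|\eta\|_{\rm av}\le\frac{\|e\|}{(1-\bar\beta)\kappa}+o(1).$$

Fallback times contribute $o(1)$ to $\operatorname{Av}[W]$, by Lemma 4.1. At all other times no core is idle, and $W=\sum_lN(\Gamma_l,t)\,\ell_l(b_l+k_l\eta)$. Lemmas 2.1 and 4.2(a,b) now give
$$\limsup_n\big(\mathbb E[N]-n\bar\nu\big)\le\sum_l\frac{\nu(\Gamma_l)}{2c_l}\Big(\|g_l\|+\frac{k_l\|e\|}{(1-\bar\beta)\kappa}\Big)^2.\tag{8}$$

Step functions on rectangles, with smooth kernels as values, approximate $v^*$ in $L^2(\nu;\mathcal H)$. Each becomes a design once we enlarge $r_0$ and add bins with $g_l=0$. Along such approximations $\kappa\ge\kappa_\infty/2$. By (6), $e\to0$ and the right side of (8) tends to $C^*$. ∎

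## 5 When Is EQUI Optimal?

In this section there is one class, and we drop its index. Labels may still carry information about sizes. EQUI gives $n/N$ cores to each of the $N$ jobs present. Define
$$C_{\rm EQUI}=\frac{k^2}{2c(1-\beta)} .$$

**Theorem 5.1.** *For one speedup curve at a regular load:*

* *(a) $\mathbb E[N]^{\rm EQUI}=n\bar\nu+C_{\rm EQUI}+o(1)$;*
* *(b) $\dfrac{1-\beta}{1-\beta+\beta^2}\,C_{\rm EQUI}\le C^*\le C_{\rm EQUI}$;*
* *(c) $C^*=C_{\rm EQUI}$ if and only if $X$ is exponential and independent of $Y$.*

Let $R$ have density $\lambda\mathbb P(\tau>w)/\bar\nu$. Put
$$M=\mathbb E\,S_R=\frac1{\bar\nu}\int M_x\,\nu(dx),\qquad B=\mathrm{Id}-\beta M,\qquad g=(B^*)^{-1}z.$$
Part (c) relies on the following lemma.

**Lemma 5.2.** *If $M_xg=Mg$ for $\nu$-almost every $x$, then $X$ is exponential and independent of $Y$.*

*Proof.* See Appendix 7.5. ∎

*Proof of Theorem 5.1.* (a) By insensitivity, successive stationary probabilities have ratio $n\bar\nu/\phi(v)$, where $\phi(v)=v\sigma(n/v)$ is nondecreasing. By (1) and (2),
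$$\phi\big(n\bar\nu(1+\epsilon)\big)=n\bar\nu\big(1+(1-\beta)\epsilon+O(\epsilon^2)\big).$$
Multiplying the ratios shows that $\xi=(N-n\bar\nu)/\sqrt n$ converges in law to a centered normal variable of variance $\bar\nu/(1-\beta)$. Monotonicity of $\phi$ gives $\xi$ exponential tails, uniformly in $n$.

For $N\ge1$, the waste is $N\ell(n/N-k)$. For bounded $\xi$ this equals $k^2\xi^2/(2c\bar\nu)+o(1)$. It is $O(\xi^2)$ everywhere: use $\ell(u)=O(u^2)$ when $N\ge n\bar\nu/2$, and $W\le N+\theta n$ otherwise. Thus $\mathbb EW\to C_{\rm EQUI}$. Finally, $N=(1+\theta k)\phi(N)-\theta n+W$ and $\mathbb E\phi(N)=n\bar\nu$, so $\mathbb EN=n\bar\nu+\mathbb EW$.

(b) We first compute $\|g\|$. Direct integration gives
$$\langle S_v^*z,S_w^*z\rangle=k^2\lambda\,\mathbb E(\tau-|v-w|)^+=k^2\bar\nu\,\mathbb P(R>|v-w|).$$
Let $\Sigma_a$ and $\Sigma_b'$ be sums of $a$ and $b$ copies of $R$, all independent of each other and of $R$. Expanding $g=\sum_a\beta^a(M^*)^az$ gives
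$$\|g\|^2=k^2\bar\nu\sum_{a,b\ge0}\beta^{a+b}\,\mathbb P\big(R>|\Sigma_a-\Sigma_b'|\big).$$
Lay $a+b+1$ intervals end to end, with independent lengths distributed as $R$. The probability above is the chance that the overall midpoint lies in interval $a+1$. For fixed $a+b$, these probabilities sum to one. Hence $\|g\|^2=k^2\bar\nu/(1-\beta)=2c\bar\nu\,C_{\rm EQUI}$.

Now use $\langle f,z\rangle=\langle Bf,g\rangle$ and complete the square:
$$\langle f,z\rangle-\tfrac12\langle f,Qf\rangle=C_{\rm EQUI}-\frac{\|g-c\bar\nu Bf\|^2}{2c\bar\nu}-\frac{c\beta^2}2\int\|(M_x-M)f\|^2\,\nu(dx).\tag{9}$$
This proves the upper bound.

For the lower bound, $\|z\|^2=k^2\bar\nu$ and $\langle z,Mz\rangle=\|z\|^2/2$. Therefore $\langle z,Qz\rangle\le c\bar\nu(1-\beta+\beta^2)\|z\|^2$. Maximize (3) over multiples of $z$.

(c) The operators $M_x$ commute with $B$. By (9), equality therefore holds exactly when $M_xg=Mg$ almost everywhere. If $X$ is exponential and independent of $Y$, then $M_x=M$. Lemma 5.2 gives the converse. ∎

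**Example.** Take Amdahl's law, $s(k)=1/(p/k+1-p)$ for $k\ge1$, with $0<p<1$. Direct calculation gives $\beta=k^2/(2c)=p\rho$ and $\bar\nu=(1-p)\rho/(1-p\rho)$.

At $p=\rho=\tfrac12$, EQUI holds $n/3+1/3+o(1)$ jobs on average, while every policy holds at least $n/3+4/13-o(1)$. For any fixed law of sizes and labels, the best possible saving over EQUI is thus at most $1/39+o(1)$ jobs. Its limit is strictly positive outside the case in part (c).

## 6 Conclusion and Future Work

**Summary:** For Poisson arrivals at a regular load, we determined the optimal mean number of malleable jobs up to an error that vanishes as the machine grows. The result covers finitely many speedup curves, all finite-mean size distributions, and any size information given on arrival. FORECAST attains the optimum to this accuracy. With one curve, EQUI does so only in the exponential setting of [2].

**Limitations and Future Work:** Our results are asymptotic and give no rate for the $o(1)$ term. They do not identify an exactly optimal policy at finite $n$. Regularity excludes loads at which no class is flexible, and hence workloads whose curves are all piecewise linear. FORECAST needs the arrival rate and the law of $(Y,X)$, and it reallocates fractions of cores at no cost. We leave renewal arrivals, and jobs whose width cannot change, open.

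## 7 Appendix

### 7.1 Proof of Lemma 1.1

On $(1,\infty)$, let $h_i=s_i/s_i'-k$. Its derivative $-s_is_i''/(s_i')^2$ is positive. It tends to infinity, because $s_i-ks_i'$ is positive and increasing while $s_i'\to0$.

The function $(1+\theta k)/s_i(k)$ decreases on $(0,1]$. Beyond $1$, its derivative has the sign of $\theta h_i(k)-1$. Its minimizer $k_i$ is therefore $h_i^{-1}(1/\theta)$ if $1/\theta>h_i(1+)$, and $1$ otherwise. As $\theta$ falls from $\infty$ to $0$, the sum in (1) moves continuously from $\rho$ to $\infty$. So (1) has a solution, and at that solution some $k_i$ exceeds $1$.

Every class with $k_i>1$ is flexible. If $1/\theta<h_i(1+)$, then $\ell_i'(0-)=-1$ and $\ell_i'(0+)=s_i'(1+)(\theta h_i(1+)-1)>0$, so the class is pinned. Regularity can thus fail only if $1/\theta$ equals one of the values $h_i(1+)$ other than the smallest. Each such $\theta$ determines $\lambda$ through (1). ∎

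### 7.2 Proof of Lemma 3.3

**Conditional independence.** Call job $j$ *open* if $a_j\le t<\min(d_j,D_j)$. The durations of all other jobs that have arrived are $\mathcal F_t$-measurable. We claim that, given $\mathcal F_t$, the open durations are independent, and $\tau_j$ has the law of $\tau$ given $Y=Y_j$ and $\tau>\max(r_j,A_j(t))$.

To see this, fix the seed, the arrivals and labels up to $t$, a set $J$ of jobs, and the durations outside $J$. Run the policy as if no job in $J$ ever completes, and let $\alpha_j$ be the resulting progress. The true open set is $J$ exactly when $\tau_j>\max(r_j,\alpha_j)$ for all $j\in J$ and a condition not involving these durations holds. On this event the observations agree with that run. Conditioning independent variables on a product event proves the claim. Arrivals after $t$ are independent of all these variables.

**The two conditional laws are close.** For a nominally present job, let $\Theta_j$ be the total variation distance between the laws of $\tau_j$ given $\mathcal F_t$ and given $\mathcal G_t$.

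If $V_j(t)\le\varepsilon$ and $d_j>t+\varepsilon$, then $A_j(t)\le r_j+\varepsilon<\tau_j$. The job is then open, and $\Theta_j\le\mathbb P(R_{x_j}\le\varepsilon)$. Since $\int\mathbb P(R_x\le\varepsilon)\,\nu(dx)\le\lambda\varepsilon$, Lemma 3.2 gives $[\![\Theta_j]\!]\le2\lambda\varepsilon+o(1)$. Hence $[\![\Theta_j]\!]\to0$.

**Five replacements.** Measure errors in the seminorm $[\![\mathbf 1_{t<D_j}(\cdot)^2]\!]^{1/2}$. By Mecke's formula and the fourth moment bound, replacing $\chi(F(t))$ by $F(t)$ costs $O(1/K)$. We transform the other term, $\mathbb E[\chi(F(\hat d_j))\mid\mathcal F_t]$, in five steps.

1. Replace $\hat d_j$ by $d_j$. Since $|\hat d_j-d_j|\le V_j(t)$, the change inside the expectation is at most $2K\mathbf 1_{V_j(t)>\varepsilon}+\int_{d_j-\varepsilon}^{d_j+\varepsilon}|F'|$. At large times $F'$ has bounded second moment, also after adding a job. Jensen's inequality, Mecke's formula and Lemma 3.2 bound the cost by $o(1)+O(\varepsilon)$. As $\varepsilon$ is arbitrary, the cost is $o(1)$.

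2. Let $q(s)=\mathbb E[\chi(F(s))\mid\mathcal F_t]$. Removing job $j$ changes $F$ by $O(n^{-1/2})$ and makes it conditionally independent of $d_j$. So the term is within $O(n^{-1/2})$ of the integral of $q$ against the law of $d_j$ given $\mathcal F_t$.

3. Replace that law by the law of $t+R_{x_j}$. The change is at most $2K\Theta_j$, so the cost is $o(1)$.

4. Replace $q(s)$ by $\mathbb E[F(s)\mid\mathcal F_t]$. By Jensen's inequality and Mecke's formula, the cost is $O(1/K)$.

5. Replace $\mathbb E[F(s)\mid\mathcal F_t]$ by $\mathbb E[F(s)\mid\mathcal G_t]$. The squared difference has $\mathcal G_t$-conditional mean
$$\operatorname{Var}(F(s)\mid\mathcal G_t)-\mathbb E\big[\operatorname{Var}(F(s)\mid\mathcal F_t)\mid\mathcal G_t\big].$$
Both variances split over jobs, and the terms from future arrivals cancel. Each remaining term is the mean squared change in one job's conditional mean. Uniformly in $s$, the total is at most $4\|f\|_\infty^2\,n^{-1}\sum_{j'}\mathbb E[\Theta_{j'}\mid\mathcal G_t]$, summed over nominally present jobs. The number $N^0$ of these jobs is Poisson and $\mathcal G_t$-measurable, as are their states. By Cauchy–Schwarz, the squared cost is at most $4\|f\|_\infty^2\operatorname{Av}[(N^0/n)^3]^{1/2}[\![\Theta_j]\!]^{1/2}=o(1)$.

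By (4), the resulting expression is $I_t(M_{x_j}f)$. ∎

### 7.3 Proof of Lemma 4.1

Feed the class $i$ arrivals to a stationary comparison queue in which each of $v$ jobs progresses at speed $\sigma_i(\min(k_i^-,n_i/v))$. This speed is nonincreasing in $v$. By induction over arrivals and completions, every class $i$ job present under FORECAST is also present in the comparison queue, where it has made no more progress.

The comparison queue's total rate $\phi(v)$ is nondecreasing, by concavity. It equals $v\sigma_i(k_i^-)$ for $v\le(1+\gamma\delta)\bar N_i$. By insensitivity, successive stationary probabilities beyond $(1+\gamma\delta/2)\bar N_i$ have ratio at most $(1+\gamma\delta/2)^{-1}$. This gives the fourth moment bound. It also shows that
$$N_i(t)\le(1+\gamma\delta)\bar N_i$$
except with probability $e^{-\Omega(n\delta^2)}=e^{-\Omega(\log^2n)}$.

In the other direction, every class $i$ job with $0\le r_j<\tau_j/\sigma_i(k_i^+)$ is present. The number of these jobs is Poisson, with mean tending to $n\nu_i/\sigma_i(k_i^+)$. The number younger than $r_0$ is also Poisson, with limiting mean at least $n\lambda\mathbb E[\tau\wedge r_0;\text{class }i]/\sigma_i(k_i^+)$. For large $t$, Chernoff's bound shows that each count is at least $1-\gamma\delta$ times its limiting mean, except with probability $e^{-\Omega(\log^2n)}$.

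When all these bounds hold,
$$|Z|\le n\delta(\bar\beta\kappa_\infty+\gamma+o(1)),\qquad N\le n(1+o(1)),\qquad\sum_lk_lN(\Gamma_l,t)\ge n(\kappa-o(1)).$$
The proposal then has $|\eta|\le\delta(\bar\beta\kappa_\infty+2\gamma+o(1))/\kappa$. By (7), it is accepted. ∎

### 7.4 Proof of Lemma 4.2

Call $t$ *good* if FORECAST does not fall back at $t$ and, for every $r\in(0,t]$, spends at most $r/n$ time units of $[t-r,t]$ in fallback. By the one-sided Hardy–Littlewood maximal inequality, the other times in $[0,H]$ have measure at most $n+1$ times that of the fallback times in $[0,H]$.

All quantities in the lemma have polynomially bounded time-averaged fourth moments. By Lemma 4.1 and Cauchy–Schwarz, we may restrict attention to good, large $t$.

Continue $A_j$ past $D_j$ at the speed that the current rule assigns to the job's state. (In fallback with $N_i=0$, use $k_i^-$ cores.) A job that has arrived is then present exactly when $A_j(t)<\tau_j$. At a good time, (2) gives
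$$\vartheta_j:=A_j(t)-r_j=\Delta(Y_j,r_j)+O(\delta^2+r_j/n),\tag{10}$$
where
$$\Delta(y,r)=\frac{\beta_y}{k_y}\int_0^ru\big((y,w),\,t-r+w\big)\,dw .$$
This is a sum of finitely many integrals of functions of size $O(\delta)$. Each runs over a time interval of length at most $r_0$ whose endpoints are Lipschitz in $r$. Thus $\Delta=O(\delta)$, it is $O(\delta)$-Lipschitz in $r$, and $\Delta(y,0)=0$. It depends on $y$ only through a fixed finite partition that refines the classes.

**(a)** By (10), a present job younger than $r_0$ has $\tau_j>r_j-O(\delta)$. Since $g_l$ is smooth, the estimate in step 1 is exact for large $n$. It remains to note that clipping $I_t(g_l)$ at $\pm\gamma\log n$ costs $o(1)$, by the fourth moment bound.

**(b)** Put $\omega_j=d_j-t=\tau_j-r_j$. A job that has arrived is nominally present if and only if $\omega_j>0$, and present if and only if $\omega_j>\vartheta_j$. By (10), these conditions can disagree only if
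$$|\omega_j|\le C(\delta+\tau_j/n),$$
where $C$ is a large constant. Call any job satisfying this inequality *borderline*.

The points $(Y_j,\tau_j,\omega_j)$ form a Poisson process of intensity $n\mu\otimes d\omega$, restricted to $a_j\ge0$. The number of borderline jobs is therefore Poisson with mean $O(n\delta)$. The number of nominally present jobs in $\Gamma_l$ is Poisson with mean $n\nu(\Gamma_l)$. This proves (b).

**(c)** Let $L=\log^2n$. By Markov's inequality, the borderline jobs with $\tau_j>L$ form a Poisson count of mean $O(n\delta/L+1)=o(\sqrt n)$. We may ignore them.

Divide the pairs $(y,\tau)$ with $\tau\le L$ into $O(L^2)$ cells, using the label partition and $\tau$-intervals of length at most $1/L$. Let $\Delta_J$ be the value of $\Delta$ at a fixed point of cell $J$.

A borderline job in $J$ that has arrived has $r_j=\tau_j+O(\delta)$, so $\vartheta_j=\Delta_J+O(\delta/L)$. One that has not arrived has $\tau_j<\omega_j=O(\delta)$, so $\Delta_J=O(\delta/L)$. For such a job set $\vartheta_j=0$, which preserves the estimate. Define
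$$\Phi_J(v)=\sum_{j\in J}\big(\mathbf 1_{\omega_j>0}-\mathbf 1_{\omega_j>v}\big).$$
In cell $J$, the number nominally present minus the number present lies between $\Phi_J(\Delta_J-C'\delta/L)$ and $\Phi_J(\Delta_J+C'\delta/L)$, for a constant $C'$.

By Doob's inequality, $\sup_{|v|\le C\delta}|\Phi_J(v)-n\mu(J)v|$ has $L^2$ norm $O(\sqrt{n\delta})$. Because this bound is uniform in $v$, it applies even though $\Delta_J$ depends on the arrivals. Summing over cells gives
$$\sqrt nI_t(z)-Z(t)=n\int k_y\Delta(y,\tau)\,d\mu+\text{error},$$
where the error has seminorm $O(L^2\sqrt{n\delta}+n\delta/L)=o(\sqrt n)$. Finally, by Fubini's theorem,
$$\int k_y\Delta(y,\tau)\,d\mu=\int\beta_y\int_0^\tau u\big((y,w),t-(\tau-w)\big)\,dw\,d\mu=\int\beta_x\mathbb E_R\,u(x,t-R_x)\,\nu(dx).\qquad∎$$

### 7.5 Proof of Lemma 5.2

Let $\varrho=\sum_{a\ge0}\beta^a\,\mathrm{Law}(\Sigma_a)$, a finite measure, and let $\Psi(w)=\varrho((-\infty,w])$. Then
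$$B^{-1}=\int S_w\,\varrho(dw),\qquad g(y,\tau,r)=k\big(\Psi(r)-\Psi(r-\tau)\big).$$
For $w\ge0$, put
$$G_x(w)=\mathbb P(R_x>w),\qquad\tilde G_x(w)=(\varrho*G_x)(w)=\mathbb E[\Psi(w)-\Psi(w-R_x)].$$
For almost every $x$, both functions are bounded and integrable.

Let $\mathcal V$ be the essential range of $x\mapsto\tilde G_x$ in the separable space $L^2(0,\infty)$. Fix $x',x''$ in the set of full measure on which $G_x$ is integrable, $M_xg=Mg$, and $\tilde G_x\in\mathcal V$.

The operator $E_x=\int_0^\infty G_x(w)S_w\,dw$ satisfies
$$(\mathrm{Id}-S_v)E_x=\Big(\int_0^vS_w\,dw\Big)(\mathrm{Id}-M_x).$$
So $(\mathrm{Id}-S_v)(E_{x'}-E_{x''})g=0$, and letting $v\to\infty$ gives $E_{x'}g=E_{x''}g$. Applying $B^{-1}$ yields
$$\int_0^\infty\psi(w)S_wg\,dw=0,\qquad\text{where }\psi=\tilde G_{x'}-\tilde G_{x''}.$$

Let $J(r)=\int_0^\infty\psi(w)\Psi(r+w)\,dw$. This function is continuous on $\mathbb R$ and has a limit at $+\infty$. The last display says that $\Pi$ sends the kernel $J(r)-J(r-\tau)$, $r\ge0$, to zero.

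On the region $\tau\le r$, this makes $J$ periodic on $[0,\infty)$, and hence constant there. On the region $\tau>r$, it then gives, for almost every $x$,
$$0=\mathbb E[J(0)-J(-R_x)]=\int_0^\infty\psi\,\tilde G_x .$$
Thus $\psi$ is orthogonal to $\mathcal V$. Since $\psi$ is a difference of two elements of $\mathcal V$, it is zero.

Convolution with $\varrho$ is invertible, so $G_x$ equals a single function $G$ for almost every $x$. By right continuity, for almost every $y$ and all $r,w\ge0$,
$$\mathbb P(\tau>r+w\mid Y=y)=\mathbb P(\tau>r\mid Y=y)\,G(w).$$
Taking $r=0$ shows that $\tau$ is independent of $Y$, with tail $G$. Then $G(r+w)=G(r)G(w)$, so $\tau$ is exponential, and so is $X=s(k)\tau$. ∎
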